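\documentclass[a4paper,12pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=0.8in]{geometry}
\usepackage{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{example}{Example}

\newcommand{\C}{\mathcal{C}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cov}{\mathrm{Cov}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\bone}{\mathbf{1}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\eps}{\varepsilon}

\title[Mean-field collaboration on windows of every length]{The mean-field collaboration model on windows of every length: covariances, a sharp Poisson horizon and limit laws}
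\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In the dynamic mean-field model of academic collaboration of Mukherjee, Sadhukhan and Chatterjee, an author writes papers at Poisson times and chooses co-authors according to past collaboration. Their main theorem gives the means, variances and correlations of the numbers of $k$-author papers in a window whose length tends to zero. We treat windows of every length. For arbitrary co-authorship probabilities, we give exact formulae which contain their limits, and a total variation bound for Poisson process approximation. For a class of linear and non-linear reinforcement rules with a stable equilibrium of slope $\alpha$, we find covariance asymptotics that are uniform in the window. When $\alpha \ne 0$, the Poisson behaviour of short windows persists if and only if the expected number of papers in the window is $o(T)$, $o(T/\log T)$ or $o(T^{2-2\alpha})$, according as $\alpha<1/2$, $\alpha=1/2$ or $\alpha>1/2$. Here $T$ is the expected number of papers written so far. We also obtain limit laws for the counts and for the indices of collaboration. When the equilibrium does not drift, a statistic of Krawtchouk rank $r$ has its transition to non-Gaussian behaviour at $\alpha = 1-1/(2r)$.
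\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}
Collaboration in a field is commonly measured by counting the papers with one author, two authors, and so on, over some period, and condensing these counts into an index \citep{subramanyam,ajiferuke}. \citet{msc} introduced a generative model for such counts. An author writes papers at the events of a Poisson process of intensity $\lambda$. Each of $L$ colleagues joins the $n$-th paper with probability $F_n(k)$, where $k$ is the number of papers that the two have already written together. Let $X_k[s,t]$ be the number of $k$-author papers written during $[s,t]$. Theorem~4.1 of \citet{msc} states that, for $k \ne k'$ and $h \downarrow 0$,
\begin{equation}\label{eq:source}
\begin{gathered}
\frac{\E X_{k+1}[t,t+h]}{h} \to \lambda(t)H_t(k), \qquad \frac{\var X_{k+1}[t,t+h]}{h} \to \lambda(t)H_t(k),\\
\frac{\cov(X_{k+1}[t,t+h],X_{k'+1}[t,t+h])}{h^2} \to \lambda(t)^2\Big(\frac{G_t(k,k')+G_t(k',k)}{2}-H_t(k)H_t(k')\Big).
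\end{gathered}
\end{equation}
Here $H_t$ is the law of the number of co-authors on the first paper after time $t$, and $G_t$ is the joint law for the first two. Their Theorem~4.6 is the analogous statement for the expected indices. So on an infinitesimal window the counts resemble independent Poisson variables: variances match means, and correlations vanish.

Data, however, are collected over years or whole careers, and \eqref{eq:source} does not apply to such windows. It also leaves the size and the sign of the covariance undetermined. We know of no later work on these questions. Recent studies of co-authorship dynamics, such as \citet{dano} and \citet{garcia}, use different models.

We extend \eqref{eq:source} to all windows. For arbitrary $F_n$ we give exact formulae for the moments, and we bound the total variation distance between the whole record of papers and a Poisson process. We then consider reinforcement rules with one stable equilibrium, a class which contains the linear example of \citet{msc} as well as non-linear rules. For these we evaluate the covariances asymptotically, with one formula valid from infinitesimal windows up to the entire career. We determine exactly which windows are asymptotically Poisson, and we find the limit laws on the longer ones.

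The closest earlier results concern the collaboration count of a single colleague. When $F_{n+1}(k)=\psi(k/n)$, this is the urn of \citet{hls}. For linear $\psi$ it is a correlated Bernoulli process, or an elephant random walk, whose transition at slope $1/2$ is well known \citep{heyde,baur,bercu}. In that case the functional limit theorems of \citet{baur} describe windows comparable to the career, and \citet{guerin} study the tails of the limit law. \citet{mrs} establish the three regimes for non-linear $\psi$. The slopes $1-1/(2r)$ also appear in their higher-order expansions, where they come from the curvature of $\psi$. Here they govern the leading term, even for linear $\psi$. These results concern sums of steps of one urn. The counts $X_k$ are non-linear functions of the simultaneous steps of $L$ urns, and we need estimates for individual steps.

Several of our tools are borrowed. The Krawtchouk expansions of the bivariate binomial and Poisson binomial laws are due to \citet{aitken} and \citet{roos}. Relative entropy is used for Poisson approximation by \citet{khj}, and compensators by \citet{brown}. Linearising an urn around its equilibrium is the standard stochastic approximation method \citep{pemantle}. Our notion of rank is modelled on the Hermite rank for long-range dependent Gaussian sequences \citep{dobrushin,breuer}.

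Section~\ref{sec:setup} recalls the model and defines the class of regular rules. Section~\ref{sec:indices} introduces the statistics that we study. The results are stated in Section~\ref{sec:theory}, and Section~\ref{sec:conc} discusses their scope. All proofs are in the appendices.

\section{Set-up and methodology}\label{sec:setup}
\subsection{The model}
Let $\C_n \subseteq [L]=\{1,\dots,L\}$ be the set of co-authors of the $n$-th paper. Write
\[
\xi_{n,i}=\bone_{\C_n}(i), \qquad m_{n,i}=\sum_{j\le n}\xi_{j,i}, \qquad P_{n,i}=F_n(m_{n-1,i}), \qquad K_n=\#\C_n,
\]
where $F_n:\{0,\dots,n-1\}\to[0,1]$. Given $\C_1,\dots,\C_{n-1}$, the $\xi_{n,i}$ are independent $\mathsf{Bernoulli}(P_{n,i})$ variables. The $L$ sequences $(\xi_{n,i})_{n\ge1}$ are therefore i.i.d., and we drop the index $i$ when $i=1$. Put
\[
\theta_n=\E\xi_n, \qquad c_{n,\ell}=\cov(\xi_n,\xi_\ell).
\]

The papers appear at the event times $E_n$ of an independent Poisson process $N$ with locally integrable intensity $\lambda$, and $X_{k+1}[s,t]=\sum_n \I(K_n=k)\bone_{[s,t]}(E_n)$. We take $N[0,t]=\Pi(\Lambda(t))$, where $\Lambda(t)=\int_0^t\lambda$ and $\Pi$ is a Poisson process of rate one. We set $J_x=\Pi(x)+1$. A window $[s,t]$ is described by
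\[
u=\Lambda(s), \qquad T=\Lambda(t), \qquad v=T-u>0.
\]
Thus $v$ is the expected number of papers in the window, and $T$ is the expected number up to its end. We usually omit $[s,t]$ from the notation.

\subsection{Regular reinforcement}\label{sec:regular}
Our first two theorems need no assumption on $F_n$. The others concern the following class. Suppose that, for $n\ge n_0$, we have $F_{n+1}(k)=\psi_n(k/n)$ with $\psi_n\in C^1[0,1]$. Let $z_n\in[0,1]$, $n \ge n_0$, be a solution of the noiseless recursion
\[
(n+1)z_{n+1}=nz_n+p_{n+1}, \qquad p_{n+1}:=\psi_n(z_n).
\]
We call the model \emph{regular}, with \emph{equilibrium} $\theta\in(0,1)$ and \emph{slope} $\alpha<1$, if these objects can be chosen so that, for some $\bar\alpha<1$ and $A<\infty$,
\begin{enumerate}
\item[(R1)] $p_n\to\theta$ and $n(p_{n+1}-p_n)\to0$;
\item[(R2)] $(\psi_n(z)-\psi_n(z_n))/(z-z_n)\le\bar\alpha$ for all $z\ne z_n$;
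\item[(R3)] $|\psi_n'(z)-\alpha|\le A(|z-z_n|+n^{-1/2})$ for all $z$.
\end{enumerate}
We call it \emph{centred} if, in addition, $p_n=\theta$ for all large $n$. We write $\sigma^2=\theta(1-\theta)$.

\begin{example}
(a) Let $\psi_n=\psi$, where $\psi:[0,1]\to[0,1]$ has a Lipschitz derivative and a single fixed point $\theta$, with $0<\theta<1$ and $\alpha=\psi'(\theta)<1$. Take $z_n=\theta$. The difference quotient in (R2) extends continuously to $[0,1]$ and is everywhere less than $1$. So the model is regular and centred.

(b) Consider the linear sub-model $F_n(k)=a_nk+b_n$, with $a_n=\alpha/(n+c)$ for large $n$ and $\alpha<1$. Suppose that $b_n\to(1-\alpha)\theta$ with $0<\theta<1$, and that $n(b_{n+1}-b_n)\to0$. Take $z_n=\E m_n/n$. The recursion gives $z_n\to\theta$ and then $z_{n+1}-z_n=o(1/n)$, so the model is regular. This covers the example $a_n=0.4/n$, $b_n=0.05(1-1/\log(n+2))$ of \citet{msc}. If $b_n$ is eventually constant, the choice $z_n=\theta(n+1+c)/n$ shows that the model is centred.
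\end{example}

The fluctuations of $m_n/n$ in a regular model will be measured by $\rho(n)$, where $\rho(x)=1$ for $0\le x\le1$ and, for $x\ge1$,
\[
\rho(x)=\begin{cases} x^{-1/2} & \text{if } \alpha<1/2,\\ (\log(ex)/x)^{1/2} & \text{if } \alpha=1/2,\\ x^{\alpha-1} & \text{if } \alpha>1/2.\end{cases}
\]
For $\alpha>1/2$, Lemma~\ref{lem:chain} shows that the limits
\[
W_i=\lim_{n\to\infty}n^{1-\alpha}\Big(\frac{m_{n,i}}{n}-z_n\Big), \qquad i\in[L],
\]
exist in every $L^q$ and have positive variance. They are i.i.d., and we write $\bW=(W_1,\dots,W_L)$.

\section{Indices of collaboration and their rank}\label{sec:indices}
For $f:\{0,\dots,L\}\to\mathbb R$, define
\[
Y_f=\sum_{k=0}^L f(k)X_{k+1}[s,t].
\]
The count $X_{k+1}$ corresponds to $f=\bone_{\{k\}}$. For a non-decreasing $\varphi$, the generalised index of \citet{msc} is $I_\varphi=Y_f/N[s,t]$ with $f(k)=\varphi(k+1)$. We set $I_\varphi=0$ on an empty window. The choices $\varphi(k)=k-1$, $\I(k\ge2)$ and $1-1/k$ give the collaborative index, the degree of collaboration and the collaborative coefficient.

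Let $\pi^p=(\pi^p_k)_k$ be the $\mathrm{Binomial}(L,p)$ law. The mean $\pi^pf=\sum_k\pi_k^pf(k)$ is a polynomial in $p$, and we put
\[
d^p_rf=\frac{(L-r)!}{L!}\,\frac{\partial^r}{\partial p^r}\pi^pf, \qquad 0\le r\le L.
\]
In a regular model we omit the superscript when $p=\theta$. For instance,
\begin{equation}\label{eq:d1}
d_1f=\frac1{L\sigma^2}\sum_k\pi_k(k-L\theta)f(k)=\E[f(K'+1)-f(K')], \qquad K'\sim\mathrm{Binomial}(L-1,\theta).
\end{equation}
The \emph{Krawtchouk rank} of a non-constant $f$ is the least $r\ge1$ with $d_rf\ne0$. By \eqref{eq:d1}, a non-constant non-decreasing $f$ has rank one, and so does $\bone_{\{k\}}$ when $k\ne L\theta$. If $k=L\theta$, then $d_2\bone_{\{k\}}=-\pi_k/((L-1)\sigma^2)$, and the rank is two. Every rank $r\le L$ occurs, since $p\mapsto\pi^pf$ can be any polynomial of degree at most $L$.

We denote by $e_r$ the $r$-th elementary symmetric polynomial in $L$ variables, with $e_0=1$.

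\section{Theory}\label{sec:theory}
\subsection{Finite windows with arbitrary co-authorship probabilities}
For $x\le y$, let
\[
\bar f(x)=\E f(K_{J_x}), \qquad \kappa_{f,g}(x,y)=\E\big[f(K_{J_x})g(K_{J_y+1})\big]-\bar f(x)\bar g(y).
\]

\begin{theorem}[Exact moments]\label{thm:exact}
For all $(F_n)$, $\lambda$, $L$ and every window,
\begin{equation}\label{eq:exact}
\E Y_f=\int_u^T\bar f(x)\,dx, \qquad
\cov(Y_f,Y_g)=\E Y_{fg}+\iint_{u<x<y<T}(\kappa_{f,g}+\kappa_{g,f})(x,y)\,dx\,dy.
\end{equation}
With $f(k)=\varphi(k+1)$,
\begin{equation}\label{eq:exact-index}
\E I_\varphi=\int_0^1\!\!\int_0^v e^{-v(1-z)}\bar f(u+zy)\,dy\,dz.
\end{equation}
The integrands depend on $(F_n)$ only through $\theta_n$ and $c_{n,\ell}$, because
\begin{equation}\label{eq:kraw}
\E f(K_n)=\pi^{\theta_n}f, \qquad \cov(f(K_n),g(K_\ell))=\sum_{r=1}^L\binom Lr c_{n,\ell}^r\,(d_r^{\theta_n}f)(d_r^{\theta_\ell}g).
\end{equation}
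\end{theorem}

\begin{remark}
We have $J_T=J_u$ outside an event of probability at most $v$. Hence \eqref{eq:exact} gives $|\E X_{k+1}-vH_s(k)|\le v^2$, $|\var X_{k+1}-\E X_{k+1}|\le v^2$ and, for $k\ne k'$,
\[
\Big|\cov(X_{k+1},X_{k'+1})-v^2\Big(\frac{G_s(k,k')+G_s(k',k)}2-H_s(k)H_s(k')\Big)\Big|\le3v^3.
\]
This recovers \eqref{eq:source} at every point where $\lambda$ is right-continuous. In the same way, \eqref{eq:exact-index} recovers Theorem~4.6 of \citet{msc}.
\end{remark}

We next pass from two moments to the entire law. Let $\Xi=\{(E_n,K_n):E_n\in[s,t]\}$ be the record of dates and team sizes in the window. Let $\Xi^\circ$ be the Poisson process with the same mean measure. Under $\Xi^\circ$, papers of different sizes form independent Poisson processes. With the convention $0/0=0$, put
\[
\eta_n=\frac{\var P_n}{\theta_n(1-\theta_n)}\in[0,1], \qquad \bar\theta(x)=\E\theta_{J_x}.
\]
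Thus $\eta_n$ is the share of the variance of $\xi_n$ that is explained by the past.

\begin{theorem}[Poisson process approximation]\label{thm:tv}
For all $(F_n)$, $\lambda$, $L$ and every window,
\[
2\,\dtv(\Xi,\Xi^\circ)^2\le\int_u^T\bigg\{\E\log\big(1+\eta_{J_x}+\dots+\eta_{J_x}^L\big)+\frac{L\,\var(\theta_{J_x})}{\bar\theta(x)(1-\bar\theta(x))}\bigg\}\,dx.
\]
\end{theorem}

The first term accounts for memory. It is at most $-\E\log(1-\eta_{J_x})$, whatever the size of the pool. The second term accounts for trend, and it vanishes when $\theta_n$ is constant.

\subsection{Covariances at all time scales}
From now on the model is regular, and constants may depend on the model, on $L$ and on $f,g$. Define $B^2=v+v^2\rho(T)^2$ and
\[
\Gamma(u,T)=\begin{cases}
\dfrac{2\sigma^2}{1-2\alpha}\big(\alpha T+(1-\alpha)u-T^\alpha u^{1-\alpha}\big) & \text{if } \alpha<1/2,\\[2mm]
\sigma^2(\sqrt T-\sqrt u)^2\log T & \text{if } \alpha=1/2,\\[1mm]
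\var(W)\,(T^\alpha-u^\alpha)^2 & \text{if } \alpha>1/2.
\end{cases}
\]

\begin{theorem}[Uniform covariance asymptotics]\label{thm:cov}
As $T\to\infty$, uniformly in $0\le u<T$, we have $\E Y_f=v(\pi f+o(1))$ and
\begin{equation}\label{eq:cov}
\cov(Y_f,Y_g)=\E Y_{fg}+L(d_1f)(d_1g)\,\Gamma(u,T)+o(v^2\rho(T)^2).
\end{equation}
In particular,
\[
\cov(X_{k+1},X_{k'+1})=\I(k=k')\,\E X_{k+1}+\frac{\pi_k\pi_{k'}(k-L\theta)(k'-L\theta)}{L\sigma^4}\,\Gamma(u,T)+o(v^2\rho(T)^2).
\]
If $\alpha\ne0$, then $\Gamma(u,T)$ has the sign of $\alpha$ and $|\Gamma(u,T)|\asymp v^2\rho(T)^2$. Moreover, $\var Y_f\asymp B^2$ if $d_1f\ne0$, or if $\alpha<1/2$ and $f\not\equiv0$.
\end{theorem}

Uniformity allows us to divide by $v^2$ and let $v\downarrow0$ first. So the theorem also gives the long-time behaviour of the bracket in \eqref{eq:source}. We call
\[
v^*(T)=\rho(T)^{-2}=\begin{cases}T & \text{if } \alpha<1/2,\\ T/\log(eT) & \text{if } \alpha=1/2,\\ T^{2-2\alpha} & \text{if } \alpha>1/2\end{cases}
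\]
the \emph{Poisson horizon}. Dividing the covariance by the standard deviations gives the following.

\begin{corollary}\label{cor:corr}
Let $\alpha\ne0$, and let $k\ne k'$ both differ from $L\theta$. For large $T$ and all $u$, the correlation of $X_{k+1}$ and $X_{k'+1}$ has the sign of $\alpha(k-L\theta)(k'-L\theta)$, and its absolute value is of order $v/(v+v^*(T))$. The absolute value tends to $1$ if $v/v^*(T)\to\infty$.
\end{corollary}

\subsection{The Poisson horizon is sharp}
\begin{theorem}\label{thm:horizon}
For large $T$, we have $\dtv(\Xi,\Xi^\circ)\le C\sqrt{v/v^*(T)}$. If $\alpha\ne0$, then the following are equivalent along any sequence of windows with $T\to\infty$:
\begin{itemize}
\item[(i)] $v=o(v^*(T))$;
\item[(ii)] $\dtv(\Xi,\Xi^\circ)\to0$;
\item[(iii)] $\dtv(X_1,\mathsf{Poisson}(\E X_1))\to0$;
\item[(iv)] $\var X_{k+1}/\E X_{k+1}\to1$ for all $0\le k\le L$.
\end{itemize}
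\end{theorem}

Thus the full record is asymptotically Poisson as soon as the number of single-author papers is. For comparison, an $L^1$ bound on the difference of intensities, in the style of \citet{brown}, gives $O(v\rho(T))$ and reaches only $v=o(\sqrt{v^*(T)})$.

\begin{example}
Let $F_1(0)=\theta$ and $F_{n+1}(k)=\alpha k/n+(1-\alpha)\theta$, with $0<\alpha<1$. Then $\theta_n=\theta$ and $\eta_{n+1}=\alpha^2V_n/n^2\le\alpha^2$, where $V_n=\var(m_n)/\sigma^2$ solves $V_1=1$, $V_{n+1}=(1+2\alpha/n)V_n+1$. So $\eta_n$ does not depend on $\theta$ or $L$. By Theorem~\ref{thm:tv}, the constant $C$ above then depends only on $\alpha$. In particular, the upper bound holds in the sparse regime where $L\to\infty$ and the mean team size $1+L\theta$ stays bounded.
\end{example}

\begin{remark}
Neither $\alpha\ne0$ nor $\alpha<1$ can be omitted. If $F_n\equiv\theta$, then $\Xi$ is exactly Poisson on every window. For the P\'olya rule $F_{n+1}(k)=(k+1)/(n+2)$, which has slope one, $\theta_n=1/2$ and $c_{n,\ell}=1/12$ for $n \ne \ell$. Theorem~\ref{thm:exact} then shows that $\var X_1/\E X_1-1$ is a positive constant times $v$, so no growing horizon exists.
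\end{remark}

\subsection{Limit laws on long windows}
We write $o_2(a)$ for a random variable whose $L^2$ norm is $o(a)$.

\begin{theorem}\label{thm:limit}
Consider any sequence of windows with $v\to\infty$. There are mean-zero random variables $Z_f$, linear in $f$, with $\E Z_f^2\to\pi(f^2)$ and $Z_f\xrightarrow{d}N(0,\pi(f^2))$, for which the following hold.
\begin{itemize}
\item[(a)] If $\alpha<1/2$ and $f\not\equiv0$, or if $\alpha=1/2$ and $d_1f\ne0$, then
\[
(Y_f-\E Y_f)/\sqrt{\var Y_f}\xrightarrow{d}N(0,1).
\]
\item[(b)] If $\alpha>1/2$, then $Z_f$ is asymptotically independent of $\bW$, and
\[
Y_f-\E Y_f=\sqrt v\,Z_f+(T^\alpha-u^\alpha)\Big(d_1f\sum_{i\in[L]}(W_i-\E W)+o_2(1)\Big).
\]
\item[(c)] Let the model be centred, and let $f$ have rank $r\ge2$. If $\alpha<1-\frac1{2r}$, then
\[
Y_f=v\,\pi f+\sqrt v\,(Z_f+o_2(1)).
\]
If $\alpha\ge1-\frac1{2r}$, then, with $\nu=1-r(1-\alpha)$ and $A_r=\alpha^r(d_rf)(T^\nu-u^\nu)/\nu$,
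\[
Y_f=v\,\pi f+\sqrt v\,Z_f+A_r\big(e_r(\bW)+o_2(1)\big), \qquad \var Y_f\sim v\,\pi(f^2)+A_r^2\,\var\, e_r(\bW).
\]
\item[(d)] Let $\alpha>1/2$ and $1\le r\le L$. Then $e_r(\bW)$ has positive variance. It is not Gaussian if $\alpha>1-\frac1{2r}$.
\end{itemize}
\end{theorem}

For example, over a whole career in a centred model, $X_{k+1}$ has its transition at $\alpha=1/2$ if $k\ne L\theta$, and at $\alpha=3/4$ if $k=L\theta$. In the second case there is no logarithmic factor at the transition. For $\alpha\ge3/4$ and $v\to\infty$, the variance of this exceptional count matches its mean exactly when $v=o(T^{4-4\alpha})$.

\begin{corollary}[Fluctuations of the indices]\label{cor:index}
Let $f(k)=\varphi(k+1)$ be non-decreasing and non-constant, and let $v\to\infty$. Put $\tilde f=f-\pi f$ and $\bar I=v^{-1}\int_u^T\bar f$. If $\alpha\le1/2$, then
\[
\frac{v\,(I_\varphi-\bar I)}{\big(v\,\pi(\tilde f^2)+L(d_1f)^2\,\Gamma(u,T)\big)^{1/2}}\xrightarrow{d}N(0,1).
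\]
If $\alpha>1/2$, then
\[
I_\varphi-\bar I=\frac{Z_{\tilde f}}{\sqrt v}+\frac{T^\alpha-u^\alpha}{v}\,d_1f\sum_{i\in[L]}(W_i-\E W)+o_\P\big(v^{-1/2}+T^{\alpha-1}\big).
\]
\end{corollary}

So the noise in an index is of order $\min(v,v^*(T))^{-1/2}$. Lengthening the window beyond the horizon does not reduce this order.

\section{Conclusion}\label{sec:conc}
We have extended the instantaneous description of the mean-field collaboration model to windows of every length. Under regular reinforcement with non-zero slope, one scale $v^*(T)$ determines when the record of papers stops being Poisson, how large the correlations are, and how noisy the indices are.

Theorems~\ref{thm:exact} and~\ref{thm:tv} hold for every instance of the model. The sharp asymptotics need regularity and a fixed $L$. They do not cover several stable equilibria, slope one, or co-authorship probabilities that tend to $0$ or $1$. A lower bound matching Theorem~\ref{thm:tv} when $L$ grows with $T$ remains open. We have not considered estimation or fitted the model to data. The sign rule in Corollary~\ref{cor:corr} gives a prediction that could be tested on publication records.

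\appendix

\section{Proofs of the main results}\label{sec:proofs}
\subsection{Arbitrary co-authorship probabilities}
Let $Q_n$ be the conditional law of $K_n$ given $\C_1,\dots,\C_{n-1}$. Bold letters denote vectors indexed by $i\in[L]$, and $\bx-p=(x_i-p)_i$.

\begin{lemma}\label{lem:expansion}
For every real $p$,
\begin{equation}\label{eq:expansion}
f(K_n)=\sum_{r=0}^L(d_r^pf)\,e_r(\boldsymbol\xi_n-p), \qquad Q_nf=\sum_{r=0}^L(d_r^pf)\,e_r(\bP_n-p).
\end{equation}
If $(a_i,b_i)$, $i\in[L]$, are i.i.d. bounded pairs with mean zero, then
\begin{equation}\label{eq:orth}
\E[e_r(\mathbf a)e_{r'}(\mathbf b)]=\I(r=r')\binom Lr(\E a_1b_1)^r.
\end{equation}
\end{lemma}
\begin{proof}
The mean of $f$ at a sum of independent $\mathsf{Bernoulli}(x_i)$ variables is symmetric in $\bx$ and affine in each $x_i$. So it is a linear combination of the $e_r(\bx-p)$. Setting all $x_i$ equal and using Taylor's formula identifies the coefficients as $d^p_rf$. Now take $\bx=\boldsymbol\xi_n$ and $\bx=\bP_n$. For \eqref{eq:orth}, expand the product. A term has mean zero unless its two index sets coincide.
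\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
We use the Mecke formula \citep[Chapter~4]{last}. It says that the expected sum of a non-negative or integrable function $\Psi(x_1,\dots,x_j,\Pi)$ over $j$-tuples of distinct points of $\Pi$ equals $\int\E\Psi(x_1,\dots,x_j,\Pi+\delta_{x_1}+\dots+\delta_{x_j})\,dx_1\cdots dx_j$.

A point inserted at $x$ has index $J_x$, which gives the formula for $\E Y_f$. Two points inserted at $x<y$ have indices $J_x$ and $J_y+1$. Split $Y_fY_g$ into its diagonal part $Y_{fg}$ and the sum over pairs of distinct papers. Taking expectations and subtracting $\E Y_f\,\E Y_g$ gives \eqref{eq:exact}.

With $V=\Pi(T)-\Pi(u)$, the same formula gives
\[
\E I_\varphi=\int_0^v\E\frac{f(K_{J_{u+y}})}{V+1}\,dy=\int_0^1\!\!\int_0^v\E\big[f(K_{J_{u+y}})z^V\big]\,dy\,dz.
\]
Multiplying the $\mathsf{Poisson}(y)$ mass at $j$ by $z^j$ gives $e^{-y(1-z)}$ times the $\mathsf{Poisson}(zy)$ mass. Apply this to the independent increments of $\Pi$ on $(u,u+y]$ and $(u+y,T]$. The last expectation is then $e^{-v(1-z)}\bar f(u+zy)$, which proves \eqref{eq:exact-index}. Finally, \eqref{eq:kraw} follows from Lemma~\ref{lem:expansion}, with $p=\theta_n$ for $f(K_n)$ and $p=\theta_\ell$ for $g(K_\ell)$.
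\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tv}]
We may work on the time scale of $\Pi$, whose points we call $x_1<x_2<\cdots$. Let $\bar Q_x=\E Q_{J_x}$. We obtain $\Xi^\circ$ by giving the points $x_n\in(u,T]$ independent marks with laws $\bar Q_{x_n}$. Condition on $\Pi$, and apply the chain rule for relative entropy to the marks in the window. The law of $K_n$ given the earlier marks in the window is a conditional expectation of $Q_n$. Convexity of relative entropy and the Mecke formula therefore give
\[
\KL(\Xi\,\|\,\Xi^\circ)\le\E\sum_{n:\,u<x_n\le T}\KL(Q_n\|\bar Q_{x_n})=\int_u^T\E\,\KL(Q_{J_x}\|\bar Q_x)\,dx.
\]
For a random law $Q$ and a fixed law $\mu$, we have $\E\,\KL(Q\|\mu)=\E\,\KL(Q\|\E Q)+\KL(\E Q\|\mu)$. We use this once unconditionally and once given $J_x$, noting that $\E Q_n=\pi^{\theta_n}$. This yields
\[
\E\,\KL(Q_{J_x}\|\bar Q_x)\le\E\,\KL(Q_{J_x}\|\pi^{\bar\theta(x)})=\E\,\KL(Q_{J_x}\|\pi^{\theta_{J_x}})+\E\,\KL(\pi^{\theta_{J_x}}\|\pi^{\bar\theta(x)}).
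\]
Since $\KL(\pi^p\|\pi^{p'})\le L(p-p')^2/(p'(1-p'))$, the last term is at most the trend term in the theorem.

It remains to bound $\E\,\KL(Q_n\|\pi^{\theta_n})$. This is zero if $\theta_n\in\{0,1\}$. Otherwise, $e_r(\boldsymbol\xi_n-\theta_n)$, $0\le r\le L$, are functions of $K_n$, and by \eqref{eq:orth} they form an orthogonal basis of $L^2(\pi^{\theta_n})$. Their means under $Q_n$ are $e_r(\bP_n-\theta_n)$. Parseval's identity and \eqref{eq:orth} give
\[
\E\sum_k\frac{Q_n(k)^2}{\pi_k^{\theta_n}}=\sum_{r=0}^L\frac{\E\, e_r(\bP_n-\theta_n)^2}{\binom Lr(\theta_n(1-\theta_n))^r}=\sum_{r=0}^L\eta_n^r.
\]
By Jensen's inequality, $\E\,\KL(Q_n\|\pi^{\theta_n})$ is at most the logarithm of this sum. Pinsker's inequality $2\dtv^2\le\KL$ finishes the proof.
\end{proof}

\subsection{Notation for regular models}\label{sec:notation}
We enlarge $n_0$ whenever convenient, and write $\|\cdot\|_q$ for the $L^q$ norm. Put $\beta=\min(1/2,1-\alpha)$, $\alpha_+=\max(\alpha,0)$ and
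\[
D_n=\frac{m_n}n-z_n, \qquad \eps_n=\xi_n-P_n, \qquad R_n=P_{n+1}-p_{n+1}-\alpha D_n.
\]
For $n<n_0$ we set $D_n=0$ and $p_{n+1}=\theta$. The $\eps_n$ are bounded martingale differences. For $n\ge n_0$, the definitions and (R3) give
\begin{equation}\label{eq:rec}
(n+1)D_{n+1}=(n+\alpha)D_n+R_n+\eps_{n+1}, \qquad |R_n|\le C(D_n^2+1/n).
\end{equation}
Let $\omega_n>0$, $n \ge n_0$, solve $(n+1)\omega_{n+1}=(n+\alpha)\omega_n$, normalised so that $\omega_n\sim n^{\alpha-1}$. Then
\begin{equation}\label{eq:vc}
D_\ell=\frac{\omega_\ell}{\omega_n}D_n+\omega_\ell\sum_{j=n+1}^\ell\frac{\eps_j+R_{j-1}}{j\omega_j}, \qquad \ell\ge n\ge n_0.
\end{equation}
For $0<x\le y$, define
\[
\gamma(x,y)=\begin{cases}
\frac{\alpha(1-\alpha)\sigma^2}{1-2\alpha}\,x^{-\alpha}y^{\alpha-1} & \text{if } \alpha<1/2,\\
\frac{\sigma^2}4(xy)^{-1/2}\log x & \text{if } \alpha=1/2,\\
\alpha^2\var(W)(xy)^{\alpha-1} & \text{if } \alpha>1/2.
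\end{cases}
\]
Note that $|\gamma(x,y)|\le C\rho(x)\rho(y)$ when $x\ge1$. We will repeatedly use two elementary facts.

\emph{Averaging.} The function $\rho$ is non-increasing and $\sqrt x\rho(x)$ is non-decreasing. So $v\rho(T)\le\int_u^T\rho\le2v\rho(T)$. If $a$ is locally integrable on $[0,\infty)$ and $a(x)=o(\rho(x))$, then
\begin{equation}\label{eq:avg}
\int_u^T|a(x)|\,dx=o(v\rho(T)) \quad\text{as } T\to\infty, \text{ uniformly in } u.
\end{equation}
Indeed, a fixed interval $[0,M]$ contributes only when $u<M$, and then $v\rho(T)\to\infty$. The same argument works with $x^{\nu-1}$, $1/2\le\nu\le1$, in place of $\rho$.

\emph{Random indices.} By the Poisson tail bounds, $(J_x/x)^b\to1$ in every $L^q$ as $x\to\infty$, for every real $b$. The same holds for $\rho(J_x)/\rho(x)$, which lies between $1$ and $\sqrt{x/J_x}$. Suppose that a sequence of random variables is independent of $\Pi$ and has $L^2$ norms $O(\rho(n)^b)$ or $o(\rho(n)^b)$. Conditioning on $\Pi$ shows that its $J_x$-th term satisfies the same estimate with $x$ in place of $n$. The same holds for estimates by powers of $n$.

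The proofs below rely on Lemmas~\ref{lem:moments}--\ref{lem:clt}, which are proved independently in Appendix~\ref{sec:tech}.

\subsection{Covariance asymptotics}
Write $f_n=\E f(K_n)$ and $g_n=\E g(K_n)$.

\begin{lemma}\label{lem:kernel}
As $x\to\infty$, we have $\var(f_{J_x})=o(\rho(x)^2)$ and, uniformly in $y\ge x$,
\[
\kappa_{f,g}(x,y)=L(d_1f)(d_1g)\gamma(x,y)+o(\rho(x)\rho(y)).
\]
Also, $|\kappa_{f,g}(x,y)|\le C\rho(x)\rho(y)$ for all $0\le x\le y$.
\end{lemma}
\begin{proof}
Let $\Upsilon(n,\ell)=\cov(f(K_n),g(K_\ell))$. Conditioning on $\Pi$ gives
\begin{equation}\label{eq:three}
\kappa_{f,g}(x,y)=\E\Upsilon(J_x,J_y+1)+\cov(f_{J_x},g_{J_y+1})+\bar f(x)\,\E[g_{J_y+1}-g_{J_y}].
\end{equation}
Lemma~\ref{lem:moments} gives $\theta_n\to\theta$. So by \eqref{eq:kraw} and Lemma~\ref{lem:chain}(c),
\[
|\Upsilon(n,\ell)-L(d_1f)(d_1g)\gamma(n,\ell)|\le\delta_n\rho(n)\rho(\ell), \qquad n<\ell,
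\]
for some sequence $\delta_n\to0$. Substitute the random indices and use H\"older's inequality. This shows that the first term in \eqref{eq:three} satisfies both estimates claimed for $\kappa_{f,g}$.

For the other terms, put $\theta_n^*=p_n+\alpha\E D_{n-1}$. By Lemma~\ref{lem:moments}, $\theta_n-\theta_n^*=\E R_{n-1}=O(\rho(n)^2)$. By (R1) and \eqref{eq:rec}, $\theta^*_{n+1}-\theta^*_n=o(1/n)$. Since $g_n$ is a polynomial in $\theta_n$, we can write $g_n=g_n^*+O(\rho(n)^2)$ with $g^*_{n+1}-g^*_n=o(1/n)$.

For $\mathcal N\sim\mathsf{Poisson}(y)$ and bounded $a$, the Poisson Poincar\'e inequality and summation by parts give
\[
\var\, a(\mathcal N)\le y\,\E\big(a(\mathcal N+1)-a(\mathcal N)\big)^2, \qquad \E[a(\mathcal N+1)-a(\mathcal N)]=y^{-1}\E[(\mathcal N-y)a(\mathcal N)].
\]
Applying the first to $g^*$ shows that $\var(g_{J_y})$ and $\var(g_{J_y+1})$ are $o(1/y)+O(\rho(y)^4)=o(\rho(y)^2)$. The same holds for $f$. Applying the second to $g-g^*$ gives
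\[
\E[g_{J_y+1}-g_{J_y}]=o(1/y)+O(y^{-1/2}\rho(y)^2)=o(\rho(y)^2).
\]
All these quantities are bounded, and $\rho(y)\le\rho(x)$. Hence the last two terms in \eqref{eq:three} are $O(\rho(x)\rho(y))$ everywhere, and $o(\rho(x)\rho(y))$ as $x\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cov}]
Since $\bar f(x)\to\pi f$, the assertion on the mean follows from \eqref{eq:exact}. Now insert Lemma~\ref{lem:kernel} into \eqref{eq:exact} and use \eqref{eq:avg}. The strip $x<1$ is present only when $u<1$. There both $|\kappa|$ and $|\gamma|$ have integral $O(T\rho(T))=o(v^2\rho(T)^2)$. We obtain \eqref{eq:cov} with $2\iint_{u<x<y<T}\gamma$ in place of $\Gamma$.

For $\alpha\ne1/2$, direct integration shows that this equals $\Gamma(u,T)$. For $\alpha=1/2$, it equals $\Gamma(u,T)$ once $\log x$ is replaced by $\log T$. The cost of the replacement is at most
\[
C\int_u^Tx^{-1/2}\log(T/x)\,dx\int_u^Ty^{-1/2}\,dy\le Cv^2/T=o(v^2\rho(T)^2).
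\]
The formula for the counts follows from \eqref{eq:d1}.

For $\alpha\ge1/2$, the order of $\Gamma$ follows from $\alpha vT^{\alpha-1}\le T^\alpha-u^\alpha\le vT^{\alpha-1}$. For $\alpha<1/2$, we have $\Gamma=2\sigma^2T\phi(u/T)/(1-2\alpha)$, where $\phi(z)=\alpha+(1-\alpha)z-z^{1-\alpha}$. Here $\phi(1)=\phi'(1)=0$, and $\phi''$ has the sign of $\alpha$. So, if $\alpha \ne 0$, then $\phi(z)/(\alpha(1-z)^2)$ extends to a positive continuous function on $[0,1]$. This gives the sign and the order of $\Gamma$.

The assertion on $\var Y_f$ follows when $\alpha\ge0$, on noting that $B^2\le2v$ for $\alpha<1/2$. If $\alpha<0$, then $\Gamma\ge2\alpha\sigma^2v/(1-2\alpha)$. Also, $L\sigma^2(d_1f)^2\le\pi(f^2)$ by \eqref{eq:d1} and the Cauchy--Schwarz inequality. Thus $\var Y_f\ge v\,\pi(f^2)/(1-2\alpha)-o(v)$, as required.
\end{proof}

\subsection{Limit laws and the horizon}\label{sec:limit-proofs}
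Let $\mathcal G_x$ be generated by $\Pi$ on $[0,x]$ and by $\C_1,\dots,\C_{\Pi(x)}$. The counting processes $\Pi_k(x)=\#\{n\le\Pi(x):K_n=k\}$ have no common jumps, and their $\mathcal G_x$-intensities are $\widetilde Q_x(k)=Q_{\Pi(x-)+1}(k)$. For predictable $\chi$, we use the compensated integral and its isometry \citep{bremaud}:
\[
\M(\chi)=\sum_k\int\chi(x,k)\big(d\Pi_k(x)-\widetilde Q_x(k)\,dx\big), \qquad \E\M(\chi)^2=\E\int\sum_k\chi(x,k)^2\widetilde Q_x(k)\,dx.
\]

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
Define $Z_f=v^{-1/2}\M(\bone_{(u,T]}f)$, so that
\begin{equation}\label{eq:doob}
Y_f=\sqrt v\,Z_f+\int_u^T\widetilde Q_xf\,dx.
\end{equation}
We have $\E Z_f^2=\E Y_{f^2}/v\to\pi(f^2)$. Lemma~\ref{lem:clt} gives the normal limit and the asymptotic independence from $\bW$.

Let $S_n=\sum_i(D_{n,i}-\E D_n)$. Apply \eqref{eq:expansion} with $p=p_n$. By Lemma~\ref{lem:moments}, the terms with $r\ge2$ are $O(\rho(n)^2)$ in $L^2$. Subtracting means gives $Q_nf-f_n=\alpha(d_1f)S_{n-1}+o_2(\rho(n))$. With the variance bound of Lemma~\ref{lem:kernel}, this yields
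\begin{equation}\label{eq:linear}
\widetilde Q_xf-\bar f(x)=\alpha(d_1f)S_{\Pi(x)}+o_2(\rho(x)).
\end{equation}

(a) Put $\Sigma_n=\sum_{n_0<j\le n}\sum_i\eps_{j,i}/(j\omega_j)$, whose $L^2$ norm is $O(n^{1-\alpha}\rho(n))$. Lemma~\ref{lem:chain}(a) gives $S_n=\omega_n\Sigma_n+o_2(\rho(n))$. Conditioning on $\Pi$, we get
\[
S_{\Pi(x)}=x^{\alpha-1}\Sigma_{\Pi(x)}+o_2(\rho(x)).
\]
Now $\Sigma_{\Pi(x)}=\M(\bone_{(0,x]}\tilde\chi)$, where
\[
\tilde\chi(y,k)=\frac{\I(j>n_0)}{j\omega_j}\Big(k-\sum_{k'}k'\widetilde Q_y(k')\Big), \qquad j=\Pi(y-)+1.
\]
As $y\to\infty$, we have $y^\alpha\tilde\chi(y,k)\to k-L\theta$ in $L^2$. Also $\int_1^\infty y^{-2\alpha}dy=\infty$. By the isometry, replacing $\tilde\chi$ with $\I(y>1)y^{-\alpha}(k-L\theta)$ therefore causes an error with second moment $o(\int_1^xy^{-2\alpha}dy)=o(x^{2-2\alpha}\rho(x)^2)$. Combining this with \eqref{eq:doob}, \eqref{eq:linear}, \eqref{eq:avg} and Fubini's theorem, we obtain
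\[
Y_f-\E Y_f=\M(\chi)+o_2(B), \qquad \chi(y,k)=\bone_{(u,T]}(y)f(k)+\alpha(d_1f)(k-L\theta)w(y),
\]
where $w(y)=\int_u^T\I(1<y\le x)\,x^{\alpha-1}y^{-\alpha}\,dx$. Minkowski's inequality and \eqref{eq:avg} give
\[
\Big(\int w^2\Big)^{1/2}\le C\int_u^T\rho\le CB, \qquad \sup w\le\int_{u\vee1}^Tx^{\alpha_+-1}\,dx=o(B).
\]
By Theorem~\ref{thm:cov}, $\var Y_f\asymp B^2\to\infty$. So $\E\M(\chi)^2\sim\var Y_f$, and Lemma~\ref{lem:clt} applies to $\chi/\sqrt{\var Y_f}$.

(b) By Lemma~\ref{lem:chain}(b), $S_{\Pi(x)}=x^{\alpha-1}(\sum_i(W_i-\E W)+o_2(1))$. Insert this into \eqref{eq:linear}, integrate using \eqref{eq:avg}, and use \eqref{eq:doob}.

(c) Now \eqref{eq:expansion} reads $Q_nf-\pi f=\sum_{j\ge r}(d_jf)e_j(\bP_n-\theta)$. Since the model is centred, Lemma~\ref{lem:moments} bounds its $L^2$ norm by $C\rho(n)^r$. If $\alpha<1-\frac1{2r}$, then $\rho(x)^r=o(x^{-1/2})$, and so $\int_u^T\rho^r\le\int_0^v\rho^r=o(\sqrt v)$. The first claim follows from \eqref{eq:doob}.

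If $\alpha\ge1-\frac1{2r}$, then $n^{1-\alpha}(P_{n,i}-\theta)\to\alpha W_i$ in every $L^q$. Hence
\[
\widetilde Q_xf-\pi f=x^{\nu-1}\big(\alpha^r(d_rf)e_r(\bW)+o_2(1)\big),
\]
and integration gives the expansion of $Y_f$. The products $Z_fe_r(\bW)$ are bounded in $L^{3/2}$, so asymptotic independence gives $\E[Z_fe_r(\bW)]\to0$. Together with part (d), this gives the variance.

(d) The covariance of $e_r(\bW)$ with $\prod_{i\le r}(W_i-\E W)$ is $(\var W)^r>0$, so $e_r(\bW)$ is not constant. By independence and Lemma~\ref{lem:chain}(b), $\|e_r(\bW)\|_q\le Cq^{r(1-\alpha)}$ for all $q\ge1$. If $r(1-\alpha)<1/2$, this is $o(\sqrt q)$, which is impossible for a non-degenerate Gaussian variable.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:horizon}]
Lemma~\ref{lem:moments} gives $\eta_n=O(\rho(n)^2)$ and $\bar\theta(x)\to\theta$. Lemma~\ref{lem:kernel}, with $f(k)=k/L$, gives $\var(\theta_{J_x})=o(\rho(x)^2)$. So the integrand in Theorem~\ref{thm:tv} is $O(\rho(x)^2)$ for large $x$. If $u\ge T/2$, then $\int_u^T\rho^2\le2v/v^*(T)$, and the bound follows. If $u<T/2$, then $v/v^*(T)\ge1/2$, and the bound is trivial.

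Thus (i) implies (ii), which clearly implies (iii). Theorem~\ref{thm:cov} gives $|\var X_{k+1}/\E X_{k+1}-1|\le Cv/v^*(T)$, with a matching lower bound for $k=0$. So (i) and (iv) are equivalent.

Suppose that (i) fails. Along a subsequence, $v/v^*(T)$ is bounded below, and so $v\to\infty$. By Theorem~\ref{thm:cov},
\[
|\var X_1-\E X_1|\asymp B^2\asymp\var X_1.
\]
Along a further subsequence, $\E X_1/\var X_1\to a\in[0,\infty)$ with $a\ne1$. By Theorem~\ref{thm:limit}(a),(b) and \eqref{eq:cov}, we may also assume that $(X_1-\E X_1)/\sqrt{\var X_1}$ converges to a law of variance one. The same affine map, applied to a $\mathsf{Poisson}(\E X_1)$ variable, gives the limit $N(0,a)$. The two limits differ, so (iii) fails.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:index}]
On a non-empty window, $I_\varphi-\pi f=Y_{\tilde f}/N[s,t]$. We have $v/N[s,t]=1+O_\P(v^{-1/2})$, and $Y_{\tilde f}/v\to0$ in $L^2$ by Theorem~\ref{thm:cov}. Since $\bar I-\pi f=\E Y_{\tilde f}/v$, it follows that
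\[
I_\varphi-\bar I=(Y_{\tilde f}-\E Y_{\tilde f})/v+o_\P(v^{-1/2}).
\]
As $d_1\tilde f=d_1f>0$, Theorems~\ref{thm:cov} and~\ref{thm:limit}(a),(b) give the result.
\end{proof}

\section{Technical lemmas}\label{sec:tech}
Throughout this appendix the model is regular, and the notation is that of Section~\ref{sec:notation}.

\begin{lemma}\label{lem:moments}
There is a constant $C$ such that $\|D_n\|_q\le C\rho(n/q)$ for all $n,q\ge1$. Consequently, for fixed $q$, we have $\|P_n-p_n\|_q=O(\rho(n))$ and $\|R_n\|_q=O(\rho(n)^2)$.
\end{lemma}
\begin{proof}
Constants in this proof do not depend on $q$. Since $|D_n|\le1$ and the norms increase with $q$, it suffices to prove each bound for integers $n\ge q\ge n_0$. For deterministic $b_j$, the Azuma--Hoeffding inequality gives
\begin{equation}\label{eq:azuma}
\Big\|\sum_jb_j\eps_j\Big\|_q\le C\Big(q\sum_jb_j^2\Big)^{1/2}.
\end{equation}

We first show that, for $0<\delta<\min(1/2,1-\bar\alpha)$,
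\begin{equation}\label{eq:crude}
\|D_n\|_q\le C(q/n)^\delta \qquad\text{for all } n,q\ge1.
\end{equation}
By (R2) and (R3), $P_{n+1}-p_{n+1}=\tilde\alpha_nD_n$ with a random $\tilde\alpha_n\in[-C,\bar\alpha]$. Let $\tau_n=\sum_{j>n}\eps_j/j$, so that $\|\tau_n\|_q\le C\sqrt{q/n}$. By \eqref{eq:rec}, the sequence $\tilde D_n=D_n+\tau_n$ satisfies
\[
\tilde D_{n+1}=\frac{n+\tilde\alpha_n}{n+1}\tilde D_n+\frac{1-\tilde\alpha_n}{n+1}\tau_n.
\]
If $n_0$ is large, then $n+\tilde\alpha_n\ge0$, and therefore
\[
\|\tilde D_{n+1}\|_q\le\Big(1-\frac\delta{n+1}\Big)\|\tilde D_n\|_q+C\sqrt q\,n^{-3/2}.
\]
Iterating from $n=q$, where $\|\tilde D_q\|_q\le C$, gives \eqref{eq:crude}.

Now suppose that \eqref{eq:crude} holds for some $\delta\le1/2$. By \eqref{eq:rec}, $\|R_j\|_q\le C(q/j)^{2\delta}$ for $j\ge q$. Apply \eqref{eq:vc} between times $q$ and $n$, and use \eqref{eq:azuma}. With $x=n/q$, we get
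\[
\|D_n\|_q\le Cx^{\alpha-1}\bigg(1+\Big(\int_1^xy^{-2\alpha}dy\Big)^{1/2}+\int_1^xy^{-\alpha-2\delta}dy\bigg)\le C\rho(x)+Cx^{\alpha-1}\int_1^xy^{-\alpha-2\delta}dy.
\]
If $2\delta<\beta$, the right side is at most $Cx^{-2\delta}$, so \eqref{eq:crude} holds with $2\delta$. If $2\delta>\beta$, the right side is at most $C\rho(x)$. Starting from $\delta=2^{-j}\cdot3\beta/4$ with $j$ large, we reach the second case after finitely many steps. The remaining assertions follow from \eqref{eq:rec} and the definition of $R_n$.
\end{proof}

\begin{lemma}\label{lem:chain}
\begin{itemize}
\item[(a)] If $\alpha\le1/2$, then $D_n=\omega_n\sum_{n_0<j\le n}\eps_j/(j\omega_j)+o_2(\rho(n))$.
\item[(b)] If $\alpha>1/2$, then $n^{1-\alpha}D_n$ converges in every $L^q$ to a limit $W$. Moreover, $\var W>0$ and $\|W\|_q\le Cq^{1-\alpha}$ for all $q \ge 1$.
\item[(c)] We have $|c_{n,\ell}|\le C\rho(n)\rho(\ell)$ for all $n<\ell$. As $n\to\infty$, uniformly in $\ell>n$,
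\[
c_{n,\ell}=\gamma(n,\ell)+o(\rho(n)\rho(\ell)).
\]
\end{itemize}
\end{lemma}
\begin{proof}
\emph{Step 1: linearisation.} Apply \eqref{eq:vc} from time $n_0$. For $\alpha\le1/2$, the error in (a) has $L^2$ norm at most
\[
Cn^{\alpha-1}\Big(1+\sum_{j\le n}j^{-\alpha}\rho(j)^2\Big)=o(\rho(n)).
\]
For $\alpha>1/2$, both $\sum j^{-2\alpha}$ and $\sum j^{-\alpha}\rho(j)^2$ converge, so $D_n/\omega_n$ converges in every $L^q$. The bound on $\|W\|_q$ comes from Lemma~\ref{lem:moments}.

\emph{Step 2: the influence of one paper.} We claim that
\begin{equation}\label{eq:influence}
|\E\eps_nR_j|\le Cj^{-1-\beta/2}(j/n)^{\alpha_+}, \qquad j\ge n>n_0.
\end{equation}
Realise $\xi_j=\I(U_j\le F_j(m_{j-1}))$ with independent uniform variables $U_j$. Replace $U_n$ alone by an independent copy, and mark the resulting variables with primes. The primed chain has the same law as the original. Also $\E\eps_nR_j'=0$, as one sees by integrating over $U_n$ first.

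Let $\Delta_j=|m_j-m_j'|$ and $\zeta_j=A(|D_j|+|D_j'|+j^{-1/2})$. We have $\Delta_n\le1$. After time $n$, the difference $m_j-m_j'$ moves by at most one at each step and is absorbed at zero. So it never changes sign, and (R3) gives, for $j\ge n$,
\[
\E\Delta_{j+1}\le\Big(1+\frac\alpha j\Big)\E\Delta_j+\frac{\E\zeta_j\Delta_j}j, \qquad |R_j-R_j'|\le\frac{\zeta_j\Delta_j}j.
\]
Lemma~\ref{lem:moments} with a large $q$ gives $\P(\zeta_j>j^{-\beta/2})\le Cj^{-2}$. Since $\zeta_j\Delta_j\le Cj$, there is a constant $C_1$ such that
\[
\E\zeta_j\Delta_j\le j^{-\beta/2}y_j, \qquad y_j:=\E\Delta_j+C_1.
\]
Hence $y_{j+1}\le(1+\alpha_+/j+j^{-1-\beta/2})y_j$, and so $y_j\le C(j/n)^{\alpha_+}$. As $|\E\eps_nR_j|\le\E|R_j-R_j'|$, this proves \eqref{eq:influence}.

Multiply \eqref{eq:vc} by $\eps_n$ and take expectations. We have $\E\eps_nD_n=\E\eps_n^2/n$ and $\E\eps_n^2\to\sigma^2$. Summing \eqref{eq:influence} gives
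\begin{equation}\label{eq:response}
\E\eps_nD_\ell=\frac{\omega_\ell}{n\omega_n}\E\eps_n^2+O\big(n^{-\beta/2}\ell^{-1}(\ell/n)^{\alpha_+}\big), \qquad \ell\ge n>n_0.
\end{equation}
If $\alpha>1/2$, divide by $\omega_\ell$ and let $\ell\to\infty$. We get $\E\eps_nW=(\sigma^2+o(1))n^{-\alpha}$, which is non-zero for large $n$. So $W$ is not constant, and (b) is proved.

\emph{Step 3: covariances.} For $n<\ell$, we have $c_{n,\ell}=\cov(\xi_n,P_\ell)=\cov(P_n,P_\ell)+\E\eps_nP_\ell$. Note that $\ell^{-1}(\ell/n)^{\alpha_+}\le\rho(n)\rho(\ell)$. So Lemma~\ref{lem:moments}, \eqref{eq:influence} and \eqref{eq:response} give
\begin{equation}\label{eq:cnl}
c_{n,\ell}=\alpha^2\cov(D_{n-1},D_{\ell-1})+\alpha\sigma^2n^{-\alpha}\ell^{\alpha-1}+o(\rho(n)\rho(\ell)).
\end{equation}
By (a) and (b), up to an error $o(\rho(n)\rho(\ell))$, the covariance on the right equals
\[
\sigma^2(n\ell)^{\alpha-1}\sum_{j\le n}j^{-2\alpha} \quad\text{if } \alpha\le1/2, \qquad \var(W)(n\ell)^{\alpha-1} \quad\text{if } \alpha>1/2.
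\]
For $\alpha<1/2$, the two terms in \eqref{eq:cnl} combine to give $\gamma(n,\ell)$, because $\frac{\alpha^2}{1-2\alpha}+\alpha=\frac{\alpha(1-\alpha)}{1-2\alpha}$. For $\alpha\ge1/2$, the first term gives $\gamma(n,\ell)$ and the second is $o(\rho(n)\rho(\ell))$. This proves the asymptotic formula, and hence the bound for large $n$. For the finitely many remaining $n$, use $|c_{n,\ell}|\le\|P_\ell-p_\ell\|_2\le C\rho(\ell)$.
\end{proof}

The last lemma is a form of the martingale central limit theorem for the integrals of Section~\ref{sec:limit-proofs}. We include the standard proof by exponential martingales.

\begin{lemma}\label{lem:clt}
Let $\chi_j$ be deterministic functions of bounded support such that
\[
\sup|\chi_j|\to0, \qquad \sup_j\int\sum_k\chi_j(x,k)^2\,dx<\infty, \qquad \E\M(\chi_j)^2\to\varsigma^2.
\]
Then $\M(\chi_j)\xrightarrow{d}N(0,\varsigma^2)$, and $\M(\chi_j)$ is asymptotically independent of every fixed $\mathcal G_\infty$-measurable random vector.
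\end{lemma}
\begin{proof}
Fix $a\in\mathbb R$ and put
\[
\Psi_x=\int_0^x\sum_k\big(e^{\mathrm ia\chi_j(y,k)}-1-\mathrm ia\chi_j(y,k)\big)\widetilde Q_y(k)\,dy, \qquad \mathcal E_x=\exp\big(\mathrm ia\M(\bone_{(0,x]}\chi_j)-\Psi_x\big).
\]
The process $\mathcal E$ is the stochastic exponential of a martingale. It is bounded uniformly in $j$, because $|\Psi_x|\le\frac{a^2}2\int\sum_k\chi_j^2$. So it is a martingale.

By Lemma~\ref{lem:moments}, $P_{n,i}\to\theta$ in $L^1$, and hence $\E|\widetilde Q_y(k)-\pi_k|\to0$ as $y\to\infty$. The integral of $\chi_j^2$ over any fixed bounded interval tends to zero. Therefore $\int\sum_k\chi_j^2|\widetilde Q_y(k)-\pi_k|\,dy\to0$ in $L^1$. The isometry and Taylor's formula now give $\Psi_\infty\to-a^2\varsigma^2/2$ in $L^1$.

Let $V$ be bounded and $\mathcal G_M$-measurable, with $M$ fixed. Since $\mathcal E_M\to1$ boundedly, $\E V\mathcal E_\infty=\E V\mathcal E_M\to\E V$. Thus
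\[
\E\big[Ve^{\mathrm ia\M(\chi_j)}\big]\to e^{-a^2\varsigma^2/2}\,\E V.
\]
Such variables $V$ are dense in $L^1(\mathcal G_\infty)$, so the convergence holds for every $V \in L^1(\mathcal G_\infty)$. This proves both assertions.
\end{proof}

\end{document}
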